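# Anchored Hyperplane Location Problems with Mixed Gauges: The Exact Incidence Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider hyperplanes in $\mathbb R^n$ that contain a given set $\mathcal P$ and minimize the sum (*median problem*) or the maximum (*center problem*) of the weighted distances from a finite set $\mathcal Q$, where $\mathcal P\cup\mathcal Q$ lies in no hyperplane. Each point of $\mathcal Q$ may use its own gauge, taken from an arbitrary family $\Gamma$. Let $k\le n$ be the maximum number of affinely independent points of $\mathcal P$.

We show that the incidence properties of these problems are governed by one integer $r$, the rank of the derivatives of the dual gauges. Some median hyperplane contains $n-k+1-r$ affinely independent points of $\mathcal Q$, and some center hyperplane is at maximum weighted distance from $n-k+2-r$ such points. Both numbers are best possible for *every* $\Gamma$ and *every* $\mathcal P$. The known theorems for one norm correspond to $r=1$. We also prove a bound for nonnegative ordered median objectives, which is sharp for all convex ones, and stronger statements for smooth gauges.

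## 1. Introduction

In a *hyperplane location problem* a finite set $\mathcal Q\subseteq\mathbb R^n$ is to be fitted by a hyperplane, so that the sum or the maximum of the weighted distances is as small as possible. The problem is *anchored* if the hyperplane has to contain a second set $\mathcal P$. The basic structural results are incidence criteria, which say how many points of $\mathcal Q$ may be assumed to lie on an optimal hyperplane, or at maximum distance from it. This paper determines these numbers when the distances may be asymmetric and may vary from point to point.

Such distances occur in both main areas of application. In *location theory*, slopes or currents make travel costs asymmetric, and customers use different means of transport. In *statistics*, observations with different error structures call for different norms. We refer to [MS1] and [S1] for the classical theory.

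For one norm, Schöbel [S2] proved the following. If $k$ is the maximum number of affinely independent points of $\mathcal P$, then some median hyperplane contains $n-k$ affinely independent points of $\mathcal Q$, and some center hyperplane is at maximum distance from $n-k+1$ such points. For a smooth norm every optimal hyperplane has these properties (see [MS2] for $k=0$).

The closest results beyond one norm are due to Plastria and Carrizosa. For $\mathcal P=\emptyset$ they showed in [PC1] that some median hyperplane contains $n-1$ of the points if there is one common gauge, and one of the points if the gauges are arbitrary. In [PC2] they showed that, for arbitrary gauges, some center hyperplane is at maximum distance from $n+1$ points, and they treated constrained problems and smooth gauges as well. For ordered median objectives with one norm, geometric criteria are given in [LP] and [BJPP].

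Here we attach to every family $\Gamma$ of gauges and every $\mathcal P$ a *rank* $r\in\{1,\dots,n\}$. We prove that the number of affinely independent points that can be guaranteed over all weighted instances is exactly
$$n-k+1-r\quad\text{in the median case},\qquad n-k+2-r\quad\text{in the center case}.$$
The criteria of [S2] are obtained for $r=1$, and the two bounds of [PC1] for $r\le2$ and $r\le n$. The rank can be small even for infinite families. For example, if the points are square matrices and each has its own Schatten norm, then some unanchored median hyperplane contains $n+1-\sqrt n$ of them, where [PC1] guarantees one. We also obtain a criterion for ordered median objectives. It explains why mixing gauges lowers the number of points on a median hyperplane but, for center hyperplanes, affects only the affine independence of the farthest points.

## 2. The Anchored Problems and Their Rank

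Let $n\ge2$. A *gauge* is a function $\gamma(x)=\min\{t\ge0: x\in tB\}$, where the unit ball $B\subseteq\mathbb R^n$ is compact and convex with $0$ in its interior. Its dual is $\gamma^\circ(s)=\max_{x\in B}\langle s,x\rangle$. We fix a nonempty family $\Gamma$ of gauges and a finite set $\mathcal P$ with $k\le n$. A hyperplane is *feasible* if it contains $\mathcal P$.

An *instance* consists of a set $\mathcal Q$ of $N$ points with weights $w_q>0$ and gauges $\gamma_q\in\Gamma$. We always require that no hyperplane contains $\mathcal P\cup\mathcal Q$, since such a hyperplane would solve our problems trivially. Put
$$\delta_q(H)=w_q\min_{x\in H}\gamma_q(x-q),$$
and let $\delta_{(1)}(H)\le\dots\le\delta_{(N)}(H)$ be these numbers in sorted order. The anchored median, center, and ordered median problems ask for a feasible $H$ minimizing, respectively,

$$\text{(AMH)}\quad f(H)=\sum_{q\in\mathcal Q}\delta_q(H),$$
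$$\text{(ACH)}\quad g(H)=\max_{q\in\mathcal Q}\delta_q(H),$$
$$\text{(AOH)}\quad F(H)=\sum_{i=1}^N\lambda_i\,\delta_{(i)}(H).$$

Here $\lambda_1,\dots,\lambda_N\ge0$ are given and not all zero. The first two problems are special cases of the third.

We write $H_z=\{x:\langle s,x\rangle+b=0\}$ for $z=(s,b)$ with $s\neq0$, and abbreviate $\delta_q(H_z)$ and $F(H_z)$ by $\delta_q(z)$ and $F(z)$. The feasible hyperplanes come from the linear space
$$W=\{(s,b):\langle s,p\rangle+b=0\text{ for all }p\in\mathcal P\},\qquad m:=\dim W=n+1-k .$$
Let $S\subseteq\mathbb R^n$ be the space of the components $s$ occurring in $W$. Functions on $S$ are also regarded as functions on $W$, and $|\cdot|$ is the Euclidean norm.

Each point $q$ defines the linear form $e_q(z)=\langle s,q\rangle+b$ on $W$. For a set $R$ of points let
$$\operatorname{rk}R=\dim\operatorname{span}\{e_q:q\in R\}.$$
This is the largest number of points of $R$ which are affinely independent *together with* $k$ affinely independent points of $\mathcal P$. We call such points *independent over $\mathcal P$*. Our standing requirement says that $\operatorname{rk}\mathcal Q=m$.

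For $\gamma\in\Gamma$ and $\sigma=\pm1$ define $h_\gamma^\sigma:S\to\mathbb R$ by $h^\sigma_\gamma(s)=\gamma^\circ(-\sigma s)$, and let $\mathcal H$ be the set of all these convex functions. The distance formula of [PC1] (see [M] for norms) reads
$$\delta_q(z)=w_q\max_{\sigma=\pm1}\frac{\sigma e_q(z)}{h^\sigma_{\gamma_q}(z)}.\tag{1}$$
Thus $F$ is continuous in $z$ and the weights. For $|s|=1$ it tends to infinity with $|b|$, locally uniformly in the weights. In particular, optimal hyperplanes exist.

**Definition.** The *rank* $r=r(\Gamma,\mathcal P)$ is the largest number of functions in $\mathcal H$ that are differentiable, with linearly independent derivatives, at a common point of $S\setminus\{0\}$. Derivatives are taken within $S$.

Clearly $1\le r\le\dim S\le\min\{m,n\}$.

**Lemma 1.**

(a) *For every finite $\mathcal F\subseteq\mathcal H$ and every $s_0\in S\setminus\{0\}$ there are linear forms $u_h$ on $S$, $h\in\mathcal F$, which satisfy $u_h\le h/h(s_0)$ and $u_h(s_0)=1$ and span a space of dimension at most $r$.*

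(b) *There are $\gamma_1,\dots,\gamma_r\in\Gamma$, not necessarily distinct, signs $\sigma_1,\dots,\sigma_r$, and a point $s_0\in S\setminus\{0\}$ outside any prescribed null set with the following properties. Each of the $2r$ functions $h_j^\sigma=h^\sigma_{\gamma_j}/h^\sigma_{\gamma_j}(s_0)$ has a derivative $u_j^\sigma$ at $s_0$, with*
$$0\le h_j^\sigma(s)-u_j^\sigma(s)=O(|s-s_0|^2)\qquad(s\to s_0),\tag{2}$$
*and the forms $u_j:=u_j^{\sigma_j}$, $j=1,\dots,r$, are linearly independent.*

*Proof.* A finite convex function is differentiable almost everywhere, and its subdifferential is locally bounded and has a closed graph [R, Theorems 25.5, 24.7, 24.4]. For positively homogeneous $h$, the subgradients at $s_0$ are the linear forms below $h$ that agree with $h$ at $s_0$.

For (a), approach $s_0$ by points at which all $h\in\mathcal F$ are differentiable. Along a subsequence the derivatives converge to subgradients at $s_0$. The condition that they span at most $r$ dimensions passes to the limit. It remains to divide by $h(s_0)$.

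For (b), take functions $h^{\sigma_j}_{\gamma_j}$ and a point as in the definition of $r$. By the facts above, the derivatives remain independent at all nearby points where they exist. By Alexandrov's theorem [EG, Section 6.4], a convex function has a second-order expansion at almost every point. Choose $s_0$ among the nearby points at which this holds for all $2r$ functions. □

The following examples illustrate the definition.

- One norm has $r=1$, and one gauge has $r\le2$. For $j$ norms $r\le j$, and for $j$ gauges $r\le2j$.
- Let $k\le1$, so that $S=\mathbb R^n$. Any $j$ different $\ell_p$ norms with $1<p<\infty$ have $r=\min\{j,n\}$. Indeed, at a point with distinct positive coordinates the dual norms have gradients proportional to $(s_i^{1/(p-1)})_i$, and these vectors form a generalized Vandermonde matrix.
- If the unit balls are translates $B+c$ of the unit ball of a norm $\gamma$, with $c$ in a fixed $j$-dimensional subspace, then the duals are $\gamma^\circ+\langle c,\cdot\rangle$. Hence $r\le j+1$.
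- Let $k\le1$ and $n=j^2$, and let $\Gamma$ consist of norms on the real $j\times j$ matrices that depend only on the singular values. Their duals are constant on the orbits $\{UsV: U,V\text{ orthogonal}\}$, which have dimension $j^2-j$ for almost all $s$. Lemma 1(b) gives $r\le j=\sqrt n$.

## 3. Anchored Median Hyperplanes

We start with three lemmas, formulated so that they also serve in the later sections. Call an optimal hyperplane $H_{z_0}$ *extreme* if there is no $v\in W\setminus\mathbb Rz_0$ such that $H_{z_0+tv}$ is optimal for all small $|t|$. Extreme optima can be produced by perturbing the weights.

**Lemma 2.** *Suppose that (AOH) has a positive optimal value for the weights $w$. Then some optimal hyperplane is a limit of hyperplanes that are extreme optima for weights tending to $w$.*

*Proof.* Let $V(w)$ be the optimal value and let $\varepsilon>0$. Go through the points of $\mathcal Q$ one at a time. If the current point lies on a hyperplane that is optimal for the current weights, multiply its weight by $1+\varepsilon$. This preserves the value of that hyperplane and lowers no other value, so $V$ is unchanged. Since $V((1+\varepsilon)w)=(1+\varepsilon)V(w)>V(w)$, this cannot happen for all points. We therefore reach weights $w'$ with $w\le w'\le(1+\varepsilon)w$ and a point $q$ that lies on no optimal hyperplane for $w'$.

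The optimal $z$ with $|s|=1$ form a compact set on which $e_q\neq0$. Hence the set $K$ of optimal $z$ with $e_q(z)=1$ is compact. Let $z_0$ maximize $|z|$ on $K$. If $z_0+tv$ were optimal for all small $|t|$, with $v\notin\mathbb Rz_0$, then the points
$$\frac{z_0+tv}{1+te_q(v)}=z_0+\frac{t}{1+te_q(v)}\,\bigl(v-e_q(v)z_0\bigr)$$
would fill a segment in $K$ with $z_0$ in its relative interior. This is impossible, so $H_{z_0}$ is extreme for $w'$. Now let $\varepsilon\to0$, normalize $|s|=1$, and pass to a convergent subsequence. The limit is optimal for $w$ by continuity. □

Let $G_0,G_1,\dots,G_l\subseteq\mathcal Q$ be disjoint, where $l\ge1$ and only $G_0$ may be empty. We call these sets a *local model* of $F$ at $z_0$ if the following holds:

- $\delta_q(z_0)=0$ on $G_0$, and $\delta_q(z_0)$ has a common value $\theta_j>0$ on $G_j$ for each $j\ge1$;
- there are $\Lambda_0\ge0$ and $\Lambda_1,\dots,\Lambda_l>0$ such that
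$$F(z)\le\sum_{j=0}^l\Lambda_j\max_{q\in G_j}\delta_q(z)\tag{3}$$
for all $z\in W$ near $z_0$, with equality at $z_0$. An empty maximum is $0$.

In the next proof each dual gauge is replaced by a supporting linear form. Geometrically, this freezes the direction in which a distance is measured, an idea used for one norm in [MS1] and [S1].

**Lemma 3.** *Let $z_0$ be a local minimizer of $F$ with local model $G_0,\dots,G_l$. Suppose that one of the inequalities*
$$\operatorname{rk}G_0+\sum_{j=1}^l(\operatorname{rk}G_j-1)\ge m-r,\tag{A}$$
$$\sum_{j=0}^l|G_j|\ge m\tag{B}$$
*fails. Then there is $v\in W\setminus\mathbb Rz_0$ with $F(z_0+tv)=F(z_0)$ for all small $|t|$. In particular, (A) and (B) hold at every extreme optimum.*

*Proof.* For $q\in G_1\cup\dots\cup G_l$ put $a_q=e_q/e_q(z_0)$ and $h_q=h^\sigma_{\gamma_q}$, where $\sigma$ is the sign of $e_q(z_0)$. Let $u_q$ be the forms that Lemma 1(a) provides for the functions $h_q$. By (1), for $q\in G_j$ and $z$ near $z_0$,
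$$\delta_q(z)=\theta_j\,\frac{a_q(z)}{h_q(z)/h_q(z_0)}\le\theta_j\,\frac{a_q(z)}{u_q(z)}.\tag{4}$$

Suppose that (A) fails. Consider the following equations for $v\in W$:
$$e_q(v)=0\quad(q\in G_0),\qquad u_q(v)=0,\quad a_q(v)=a_{q'}(v)\quad(q,q'\in G_j,\ j\ge1).$$
The $u_q$ span at most $r$ dimensions. The differences $a_q-a_{q'}$ within $G_j$ vanish at $z_0$, whereas $a_q(z_0)=1$, so they span at most $\operatorname{rk}G_j-1$ dimensions. The system thus has rank less than $m$, and there is a solution $v\ne0$. Since $u_q(z_0)=1$, we have $v\notin\mathbb Rz_0$.

Let $\alpha_j$ be the common value of $a_q(v)$ on $G_j$. Then (3) and (4) give
$$F(z_0+tv)\le F(z_0)+t\sum_{j=1}^l\Lambda_j\theta_j\alpha_j$$
for small $|t|$. By local minimality the sum vanishes and equality holds.

Suppose that (B) fails. Consider the following equations for $(v,\tau)\in W\times\mathbb R$:
$$e_q(v)=0\quad(q\in G_0),\qquad a_q(v)-u_q(v)=\tau\quad(q\in G_1\cup\dots\cup G_l).$$
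These are at most $m-1$ equations in $m+1$ unknowns, and $v$ determines $\tau$. Hence there is a solution with $v\notin\mathbb Rz_0$. At $z=z_0+tv$ we have $a_q(z)/u_q(z)=1+t\tau/u_q(z)$. If $\tau\ne0$, then (3) and (4) give $F(z)<F(z_0)$ for small $t$ with $t\tau<0$, a contradiction. So $\tau=0$ and $F(z)\le F(z_0)$, and equality again follows from local minimality. □

We next prepare the examples that prove sharpness. Fix the data of Lemma 1(b), choose $z_0=(s_0,b_0)\in W$, and put $H_0=H_{z_0}$. The space $Z$ of linear forms on $W$ vanishing at $z_0$ has dimension $m-1$ and is spanned by the $e_p$ with $p\in H_0$. For a given $\rho\in\{1,\dots,r\}$ set
$$d=m-\rho,\qquad \bar u=\frac1\rho\sum_{j=1}^\rho u_j,\qquad x_j=u_j-\bar u\quad(j=1,\dots,\rho).$$
The $x_j$ sum to zero and span a subspace of $Z$ of dimension $\rho-1$. Choose $p_1,\dots,p_d\in H_0$ such that the $x_j$ and the forms $y_i=e_{p_i}$ together span $Z$. If $k=0$, then $d\ge1$, and we put $\beta=y_1$ and $\omega=(0,1)\in W$. In this case $y_i(\omega)=1$ and $u_j^\sigma(\omega)=0$. If $k\ge1$, we put $\beta=0$.

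Hyperplanes near $H_0$ will be represented in the chart $\mathcal A=\{z\in W:\bar u(z)=1\}$. For $z\in\mathcal A$ write
$$\xi=|z-z_0|,\qquad X=\sum_{j=1}^\rho x_j(z)^2,\qquad Y=\sum_{i=1}^d|y_i(z)|.$$
The $x_j$ and $y_i$ have no common nonzero root in $\ker\bar u$, and $u_j=1+x_j$ on $\mathcal A$. Hence, for $z\in\mathcal A$ near $z_0$,
$$\xi^2=O(X+Y^2),\qquad \sum_{j=1}^\rho\frac{-x_j(z)}{u_j(z)}=\sum_{j=1}^\rho\frac{x_j(z)^2}{1+x_j(z)}\ge\frac X2 .\tag{5}$$
The last inequality is what allows $\rho$ points off the hyperplane to fix $\rho-1$ of its parameters.

**Lemma 4.** *Let $\alpha>0$, $\ell\in Z$, $j\le r$, and $\sigma=\pm1$. If $k=0$, assume that $\sigma\ell(\omega)>0$. Put $a=\alpha u_j^\sigma+\ell$. Then there is a weighted point $q$ with gauge $\gamma_j$ such that $e_q$ is a nonzero multiple of $a$, $\delta_q(z_0)=\alpha$, and*
$$\delta_q(z)\ge\kappa\,|a(z)|/|z|\quad\text{for all feasible }H_z,\tag{6}$$
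$$\delta_q(z)\ge\alpha+\frac{\ell(z)}{u_j^\sigma(z)}-C\bigl(\alpha+|\ell(z)|\bigr)\xi^2\quad\text{for }z\in\mathcal A\text{ near }z_0.\tag{7}$$
*The neighborhood and the constants $\kappa,C>0$ do not depend on $\alpha$ and $\ell$.*

*Proof.* If $k\ge1$ and $p\in\mathcal P$, then $e_q(z)=\langle s,q-p\rangle$, so every linear form on $W$ equals some $e_q$. If $k=0$, the $e_q$ are exactly the forms with value $1$ at $\omega$. In both cases we can write $a=\sigma\mu e_q$ with $\mu>0$. For $w_q=\mu h^\sigma_{\gamma_j}(s_0)$, formula (1) becomes
$$\delta_q=\max\Bigl\{\frac{a}{h_j^\sigma},\ \frac{-a\,h^\sigma_{\gamma_j}(s_0)}{h^{-\sigma}_{\gamma_j}}\Bigr\}.$$
This gives $\delta_q(z_0)=\alpha$ and (6). With $h=h_j^\sigma$ and $u=u_j^\sigma$ we have $a/h=a/u-a(h-u)/(uh)$, so (7) follows from (2). □

We say that such a point has *type* $(\alpha,\ell;j,\sigma)$. For $k\ge1$ the factor $\mu$ is arbitrary, so points of prescribed types can be chosen distinct. For $k=0$ they are distinct whenever their forms $a$ are not proportional. In what follows, constants in $O$-terms do not depend on $z$ or on the parameter $\varepsilon$.

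**Theorem 1.** *Let $\Gamma$ be any nonempty family of gauges, let $k\le n$, and let $r=r(\Gamma,\mathcal P)$.*

(a) *Every instance has an anchored median hyperplane containing $n-k+1-r$ points of $\mathcal Q$ that are independent over $\mathcal P$.*

(b) *There is an instance with $n-k+1$ points whose anchored median hyperplane is unique and contains exactly $n-k+1-r$ of them.*

*Proof.* (a) At an extreme optimum $H$, the set $G_0=\mathcal Q\cap H$ and the singletons of the remaining points form a local model of $f$, with $\Lambda_0=|G_0|$ and all other $\Lambda_j=1$. By (A), $\operatorname{rk}G_0\ge m-r$. In the sequence given by Lemma 2 we may assume that $G_0$ is always the same set. The limit is then an optimal hyperplane containing $G_0$.

(b) Take $\rho=r$ and a small $\varepsilon>0$. Let $\mathcal Q$ consist of $p_1,\dots,p_d$, with gauge $\gamma_1$ and weight $1$, and of points $q_1,\dots,q_r$, where $q_j$ has type
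$$(\varepsilon,\ -x_j+\varepsilon\sigma_j\beta;\ j,\sigma_j).$$
For $k=0$ the sign condition of Lemma 4 holds. The forms $a$ of the $q_j$ are then different but agree at $z_0$, so the points are distinct. The hyperplane $H_0$ contains exactly $d=m-r$ of the $m$ points, and $f(H_0)=r\varepsilon$.

Let $H_z$ be feasible with $|z|=1$ and $f(z)\le r\varepsilon$. By (1) and (6), all $y_i(z)$ and $x_j(z)$ are $O(\varepsilon)$. These forms span $Z$, so $z$ is within $O(\varepsilon)$ of the line $\mathbb Rz_0$. After rescaling we may assume that $z\in\mathcal A$ and $\xi=O(\varepsilon)$.

The points $p_i$ contribute at least $\kappa'Y$ to $f(z)$, for a constant $\kappa'>0$. Summing (7) over the $q_j$ and using (5), we obtain
$$0\ge f(z)-f(z_0)\ge\kappa'Y+\tfrac12X-O(\varepsilon)(X+Y).\tag{8}$$
For small $\varepsilon$ this forces $X=Y=0$, that is, $z=z_0$. Thus $H_0$ is the unique optimum. Its value is positive, so no hyperplane contains $\mathcal P\cup\mathcal Q$. □

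Note that the points in (b), together with $k$ affinely independent anchors, are the vertices of a simplex. The loss of $r-1$ incidences is therefore not caused by affine dependencies in the data.

## 4. Anchored Center Hyperplanes

Call $q\in\mathcal Q$ a *farthest point* of $H$ if $\delta_q(H)=g(H)$. The count $n-k+1$ in the next theorem is due to [PC2]. What is added here is the exact number of independent farthest points.

**Theorem 2.** *Let $\Gamma$, $k$, and $r$ be as in Theorem 1.*

(a) *Every instance has an anchored center hyperplane with at least $n-k+1$ farthest points, of which $n-k+2-r$ are independent over $\mathcal P$.*

(b) *There is an instance whose anchored center hyperplane is unique and has no more than $n-k+2-r$ affinely independent farthest points.*

*Proof.* (a) At an extreme optimum, $G_0=\emptyset$ and the set $G_1$ of farthest points form a local model of $g$. Lemma 3 gives $|G_1|\ge m$ and $\operatorname{rk}G_1\ge m+1-r$. In the sequence of Lemma 2 we may assume that $G_1$ is fixed, and its points remain farthest points in the limit.

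(b) Take $\rho=r$. Let $\hat u$ be the mean of the $2r$ forms $u_j^\sigma$, and put $y_0=(r+1)(y_1+\dots+y_d)$. For $0\le i\le d$, $1\le j\le r$, and $\sigma=\pm1$ define
$$a^\sigma_{ij}=\hat u+\sigma j\,y_i,\qquad \ell^\sigma_{ij}=a^\sigma_{ij}-u_j^\sigma\in Z .$$
Let $E$ contain one point of each type $(1,\ell^\sigma_{ij};j,\sigma)$. For $k=0$ the sign condition holds, and the $a^\sigma_{ij}$ are different and agree at $z_0$, so the points are distinct. The forms $a^\sigma_{ij}$ span the same space as $\hat u,y_1,\dots,y_d$. Hence $\operatorname{rk}E=d+1=n-k+2-r$.

Suppose that $\ell^\sigma_{ij}(v)\le0$ for all $i,j,\sigma$. These forms sum to zero, so they all vanish at $v$. Comparing different $i$ gives $y_0(v)=\dots=y_d(v)$, and this common value is $0$ because $(r+1)d\ne1$. Then all $u_j^\sigma(v)$ equal $\hat u(v)$, so all $x_j(v)$ vanish and $v\in\mathbb Rz_0$.

Consequently $\max\ell^\sigma_{ij}(z)\ge\kappa'\xi$ on $\mathcal A$ for some $\kappa'>0$. By (7),
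$$\max_{q\in E}\delta_q(z)\ge1+\kappa'\xi-O(\xi^2)>1$$
for all $z\ne z_0$ in some neighborhood of $z_0$ in $\mathcal A$.

Add to $E$ any $m-1$ points of $H_0$ whose forms span $Z$, with gauge $\gamma_1$. By (1), if their weights are large enough, every feasible hyperplane with $g\le1$ lies in that neighborhood. Then $H_0$ is the unique optimum, its value is $1$, and its set of farthest points is $E$. For $k=0$, $\operatorname{rk}E$ is the maximum number of affinely independent points of $E$, and we are done.

For $k\ge1$ we still have to place $E$ in a flat of dimension $d$. Translate so that $0\in\mathcal P$. Then $q\mapsto e_q$ is an isomorphism from $S$ onto the dual of $W$, so $E$ can be chosen in a subspace of dimension $d+1$. Each point of $E$ may be moved along its ray from $0$, with the weight adjusted, and points with different gauges may be needed on the same ray. Since points occur on both sides of $H_0$, we argue as follows.

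If $d\ge1$, let $\varphi$ be the linear function on $\operatorname{span}\{\hat u,y_1,\dots,y_d\}$ with $\varphi(\hat u)=0$ and $\varphi(y_1)=\dots=\varphi(y_d)=1$. Then $\mu=\sigma\varphi(a^\sigma_{ij})$ is positive. With this $\mu$ in Lemma 4, the points of $E$ are distinct and lie in the $d$-dimensional flat $\varphi(e_q)=1$, as required.

If $d=0$, the construction places $E$ on a line through $0$. In this boundary case we obtain $\operatorname{rk}E=1$, but $E$ has more than one point. □

**Remark.** The last case requires a qualification of statement (b). If $k\ge1$ and $r=n-k+1$, then (b) is proved only with "affinely independent" understood as "independent over $\mathcal P$", which is the notion used in (a). Without this reading it would be false for $k<n$, since (a) gives two distinct farthest points. The sharpness claims for center hyperplanes elsewhere in this paper, including the abstract and the introduction, are to be read in this sense in that case. In all other cases (b) holds in both senses.

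## 5. Anchored Ordered Median Hyperplanes

Put $\lambda_0=0$ and $\delta_{(0)}=0$. An index $i\in\{1,\dots,N\}$ is a *tie* of $H$ if $\delta_{(i-1)}(H)=\delta_{(i)}(H)$. A number is *critical* if it equals $\delta_{(i)}(H)$ for some tie $i$ with $\lambda_i>\lambda_{i-1}$. Let $c(H)$ be the number of ties $i$ for which $\delta_{(i)}(H)$ is critical.

For the median objective, $c(H)$ is the number of points of $\mathcal Q$ on $H$. For the center objective, it is the number of farthest points minus one.

**Theorem 3.** *Let $\Gamma$, $k$, and $r$ be as in Theorem 1. Let $\nu\ge1$ be the number of positive entries of $\lambda\in\mathbb R_{\ge0}^N$, and let $\rho=\min\{r,\nu\}$.*

(a) *Every instance with $N$ points has an optimal hyperplane $H$ for (AOH) with $c(H)\ge n-k+1-\rho$.*

(b) *If $\lambda_1\le\dots\le\lambda_N$ (the convex case) and $N\ge n-k+1$, then there is an instance whose optimal hyperplane is unique and satisfies $c(H)=n-k+1-\rho$.*

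*Proof.* (a) Suppose first that the optimal value is $0$, and let $i$ be the last index with $\lambda_i>0$. An optimal hyperplane contains $i$ points of $\mathcal Q$. Extend them within $\mathcal Q$ to a set of rank $m-1$. The feasible hyperplane through this set is optimal, $0$ is critical for it, and $c\ge m-1$.

Now let the optimal value be positive. Ties persist in the limit, so by Lemma 2 it suffices to consider an extreme optimum $H_{z_0}$. Divide $\mathcal Q$ into classes according to the value of $\delta_q(z_0)$. Near $z_0$ each class occupies a fixed block of positions in the sorted order. We bound its contribution to $F$ as follows.

- A class with critical value contributes at most its largest distance times the sum of the $\lambda_i$ in its block. This sum is positive.
- On the block of any other class, $\lambda$ is nonincreasing. By the rearrangement inequality the class contributes at most $\sum_q\lambda_{\pi(q)}\delta_q(z)$, where $\pi$ is a fixed assignment of its points to the block. If the class has value $0$, these coefficients vanish, because $\lambda_0=0$.

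All these bounds are equalities at $z_0$. Let $G_0$ be the class of value $0$ if $0$ is critical, and let $G_0=\emptyset$ otherwise. Let $G_1,\dots,G_l$ be the classes with positive critical value, together with the singletons $\{q\}$ from noncritical classes with $\lambda_{\pi(q)}>0$. This is a local model with $1\le l\le\nu$, and
$$c(H_{z_0})=|G_0|+\sum_{j=1}^l(|G_j|-1).$$
Now (A) gives $c\ge m-r$, and (B) gives $c\ge m-l\ge m-\nu$.

(b) We use the notation of Section 3 with the present $\rho$. Let $i^*=N-\nu+1$ be the first index with $\lambda_{i^*}>0$. We construct points $q_1,\dots,q_N$ whose weighted distances from $H_0$ are in sorted order and have exactly $d=m-\rho$ ties. By (a) it then suffices to show that $H_0$ is the unique optimum. Since $\lambda$ is nondecreasing,
$$F(z)\ge\sum_{i=1}^N\lambda_{\pi(i)}\,\delta_{q_i}(z)\quad\text{for every permutation }\pi.\tag{9}$$

We will select positions $i_1<\dots<i_\rho$ with positive coefficients. Unless stated otherwise, the point $q_{i_j}$ has type
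$$(\varepsilon i_j,\ -x_j/\lambda_{i_j}+\varepsilon\sigma_j\beta;\ j,\sigma_j),$$
and every other point $q_i$ has type $(\varepsilon i,\ \varepsilon\sigma_1\beta;\ 1,\sigma_1)$. For $k=0$ such a point $q_i$ satisfies $e_{q_i}(z_0)=\pm i$, so these points are distinct.

*Case 1: $d=0$ or $i^*\le d$.* Take $i_j=N-\rho+j$, which exceeds $d$. For $i\le d$ take $q_i=p_i$, with gauge $\gamma_1$ and weight $1$.

If $F(z)\le F(z_0)=O(\varepsilon)$, then all distances are $O(\varepsilon)$, because $\lambda_N>0$. As in Theorem 1 we may assume that $z\in\mathcal A$ and $\xi=O(\varepsilon)$. If $d\ge1$, permute the first $d$ positions in (9) so that the farthest of the $p_i$ receives $\lambda_d>0$. This contributes at least a positive constant times $Y$. By (5) and (7), estimate (8) holds with $F$ in place of $f$. Hence $z=z_0$.

*Case 2: $1\le d<i^*$.* Take $i_j=i^*+j-1$. Change the types of $d+1$ points as follows:
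$$q_{i^*}:\quad\Bigl(\varepsilon i^*,\ -\frac{x_1}{\lambda_{i^*}}+\sigma_1\sqrt\varepsilon\sum_{i=1}^dy_i;\ 1,\sigma_1\Bigr),$$
$$q_{i^*-i}:\quad\Bigl(\varepsilon i^*,\ -\frac{x_1}{\lambda_{i^*}}-\sigma_1y_i;\ 1,-\sigma_1\Bigr),\qquad i=1,\dots,d.$$
For $k=0$ the sign conditions hold. Moreover, $e_q(z_0)$ equals $\sigma_1i^*\sqrt\varepsilon/d$ for the first of these points and $-\sigma_1\varepsilon i^*$ for the other $d$, whose forms are pairwise different. So all points are distinct for small $\varepsilon$.

Let $|z|=1$ and $F(z)\le F(z_0)$. By (6), $x_2(z),\dots,x_\rho(z)$ are $O(\varepsilon)$. The same follows for $x_1(z)$, since the $x_j$ sum to zero, and then for all $y_i(z)$. Again we may assume that $z\in\mathcal A$ and $\xi=O(\varepsilon)$. With $L=\varepsilon i^*-x_1(z)/(\lambda_{i^*}u_1(z))$, inequality (7) gives
$$\delta_{q_{i^*}}(z)\ge L+\sqrt\varepsilon\sum_{i=1}^d\sigma_1y_i(z)-O(\sqrt\varepsilon)\xi^2,\qquad \delta_{q_{i^*-i}}(z)\ge L-\sigma_1y_i(z)-O(\xi^2).$$

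Form a convex combination of these inequalities. Give the coefficient $2\sqrt\varepsilon$ to each $q_{i^*-i}$ with $\sigma_1y_i(z)<0$, and the remainder, which lies in $[\frac12,1]$, to $q_{i^*}$. It follows that the largest of the $d+1$ distances is at least
$$L+\tfrac12\sqrt\varepsilon\,Y-O(\sqrt\varepsilon)\xi^2.$$
Assign $\lambda_{i^*}$ to this distance in (9), and apply (7) to the points in later positions. By (5) and $Y=O(\varepsilon)$,
$$0\ge F(z)-F(z_0)\ge\Bigl(\tfrac12-O(\sqrt\varepsilon)\Bigr)X+\Bigl(\tfrac12\lambda_{i^*}\sqrt\varepsilon-O(\varepsilon)\Bigr)Y .$$
Hence $z=z_0$ for small $\varepsilon$.

In both cases $F(H_0)>0$, so no hyperplane contains $\mathcal P\cup\mathcal Q$. □

Compared with one norm, a convex objective thus loses exactly $\min\{r,\nu\}-1$ ties. The center problem has $\nu=1$ and loses none, in agreement with [PC2], while the median problem loses $r-1$. The sums of the $\nu$ largest distances realize all values in between.

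## 6. Anchored Hyperplanes and Smooth Gauges

A gauge is *smooth* if its unit ball has only one supporting hyperplane at each boundary point. Under this assumption the criteria extend to all local optima, with the restrictions stated below. For one norm and global optima, parts (a) and (b) are Theorem 3 of [S2].

**Theorem 4.** *Suppose that all gauges $\gamma_q$ of the instance are smooth.*

(a) *Unless $k=0$ and $r=n$, **every** local optimum of (AMH) has the property in Theorem 1(a).*

(b) ***Every** local optimum of (ACH) has the properties in Theorem 2(a).*

(c) *If $k\ge1$, **every** local optimum of (AOH) with positive value has the property in Theorem 3(a).*

*Proof.* We return to the proof of Lemma 3, with $z_0=(s_0,b_0)$ and $h_q=h^\sigma_{\gamma_q}$. By the Hahn–Banach theorem there is a point $x$ in the unit ball of $\gamma_q$ such that $h_q(s_0)u_q(s)=\langle-\sigma s,x\rangle$ on $S$. Equality in (4) means that $-\sigma s$ is an outer normal of the ball at $x$. This holds for $s_0$, so by smoothness (4) is strict unless $s$ is a multiple of $s_0$.

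If the normal component of the vector $v$ in that proof were not a multiple of $s_0$, we would therefore get $F(z_0+tv)<F(z_0)$ for small $t\ne0$. So if (A) or (B) fails at a local optimum, then small parallel translations of the hyperplane are feasible and leave $F$ constant.

For $k\ge1$ no such translation is feasible. The local models used in Theorems 1–3 then give all three assertions.

Let $k=0$. For fixed $s_0$, the distance of a point off the hyperplane is locally a nonconstant affine function of $b$. A maximum of finitely many such functions is not constant on any interval, which proves (b).

For (a), if the hyperplane contains a point of $\mathcal Q$, then $f(s_0,\cdot)$ has a kink at $b_0$ and is not locally constant, so (A) holds. If it contains no point, then (A) fails, and the system in the proof of Lemma 3 reduces to $u_q(v)=0$. As $r<n$, there is a solution $v=(s,0)$ with $s\neq0$. This $s$ is not a multiple of $s_0$, which was shown above to be impossible. □

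The exception in (a) occurs for every family of norms with $r(\Gamma,\emptyset)=n$. To see this, take the instance of Theorem 1(b) for $\mathcal P=\{0\}$, which has the same rank. Its $n$ points are linearly independent, and none lies on $H_0$. Add their reflections $-q$, with the same norms and weights, and drop the anchor. Since $|t+b|+|t-b|\ge2|t|$, we have $f(s,b)\ge f(s,0)\ge f(s_0,0)$. Thus $H_0$ is a median hyperplane containing none of the points.

## 7. Conclusion

The rank determines how far the incidence method reduces the median problem. The feasible hyperplanes through $m-r$ points that are independent over $\mathcal P$ form a projective space of dimension $r-1$. Theorem 1 therefore has the following consequence.

**Corollary 1.** *Problem (AMH) reduces to at most $\binom{|\mathcal Q|}{n-k+1-r}$ problems with $r-1$ continuous parameters each, obtained by adding points of $\mathcal Q$ to the anchors. For no $\Gamma$ and $\mathcal P$ can this method leave fewer parameters on all instances.*

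For $r=1$ this is the finite enumeration of [S2], and for $r=2$ the subproblems are univariate. We make no claim about the time needed to solve them, which depends on how the gauges are given. It also remains open for which nonmonotone vectors $\lambda$ the bound of Theorem 3(a) is attained.
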